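\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\fa}{\mathfrak{a}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{The Simplest Non-Regular Language of\\ Unambiguous Nonexpansive Grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The language $L_\#=\{0^n1^n\mid n\geq 1\}$ is known to reduce to every
non-regular deterministic context-free language. We prove the corresponding
theorem for a broad class of nondeterministic languages. Let $L$ be generated
by a context-free grammar that is unambiguous and nonexpansive, the latter
meaning that no nonterminal derives two copies of itself. Then either $L$ is
regular, or $L_\#$ reduces to $L$ by a Mealy machine with two oracle queries.
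It follows that regularity is decidable for these grammars, which include the
unambiguous linear, metalinear and finite-turn grammars and allow any depth of
nesting. The main step is a theorem of Kurosh type: over the algebraic closure
of the two-element field, a series of a nonexpansive grammar is rational
whenever its syntactic algebra is algebraic. Unambiguity cannot be dropped from
the results on languages. The case of expansive unambiguous grammars remains
open.
\end{abstract}

\end{frontmatter}

\section{Simplest Non-Regular Languages}

Lower bounds are usually proved for one language at a time. They extend to a
whole class if the class has a simplest member, that is, one which reduces to
all the others. \v{S}\'{\i}ma~\cite{Sima22} used this idea in the study of
neural networks with one analog neuron (1ANNs).\footnote{We use only the idea of
the reduction. The statement quoted as Theorem~1 in~\cite{Sima22}, that no 1ANN
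accepts $L_\#$, needs a restriction on the weights. An analog neuron with
self-loop weight~1 can add and subtract an irrational number modulo $1/2$ inside
$[1/4,3/4)$, and two threshold gates detect an exact return to the initial
value. We therefore draw no lower bound for 1ANNs from our results.} It rests on
a theorem of Jan\v{c}ar and \v{S}\'{\i}ma~\cite{JanSim21}: the language
\[
L_\#=\{0^n1^n\mid n\geq 1\}
\]
reduces to every non-regular deterministic context-free language (DCFL) by a
Mealy machine with an oracle. Their proof analyzes the unique computation of a
deterministic pushdown automaton, and they ask whether determinism can be
relaxed.

This question is tied to a classical decision problem. Regularity is undecidable
for context-free grammars, even for linear ones. It is decidable for DCFLs, by
the work of Stearns~\cite{Stearns67} and Valiant~\cite{Valiant75}, and the
analogous recognizability problem is decidable for deterministic rational
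relations~\cite{CCG06}. For \emph{unambiguous} grammars, the problem is recorded
as open by Clemente~\cite{Clemente20}. One can decide whether an unambiguous
grammar generates a \emph{given} regular language~\cite[Section~IV.5]{SS78}.
What is missing is a finite certificate of non-regularity, and a reduction from
$L_\#$ would be such a certificate. Regularity criteria based on iterative
pairs, such as that of Boasson~\cite{Boasson73}, apply to ambiguous grammars as
well and do not provide one.

In this paper, we obtain the reduction for all unambiguous \emph{nonexpansive}
grammars. Nonexpansive grammars generate the derivation-bounded languages of
Ginsburg and Spanier~\cite{GS68}, also called languages of finite index. This is
the closure of the linear languages under substitution. We show that
\begin{quote}
\emph{$L_\#$ reduces to every non-regular language generated by an unambiguous
nonexpansive grammar, and regularity is decidable for such grammars}
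\end{quote}
(Theorems~\ref{main} and~\ref{decid}). The class covers unambiguous linear,
metalinear and finite-turn grammars, and also grammars whose recursions are
nested to any depth with no bound on the number of turns. It does not contain
the Dyck languages, so the result complements that of~\cite{JanSim21} and does
not subsume it.

The proof replaces a language by its characteristic series and has two parts.
First, if $L_\#$ does not reduce to the language, then every element of the
syntactic algebra satisfies a polynomial equation. Second, this forces the
syntactic algebra to have finite dimension. The second part is an instance of
the Kurosh problem, which has a negative answer for general algebras by Golod's
examples~\cite{Golod64}. See~\cite{RR85} for the related Burnside problem for
languages. We solve it by removing one level of recursion at a time. Elements of
the syntactic ideal can be added to factors of the input without changing the
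series, although they do change the weights of individual derivations. We choose
them so that all long derivations of the lowest level cancel.

Several tools are borrowed. Division rings were brought to multitape automata by
Harju and Karhum\"aki~\cite{HK91}, and the embedding of a free algebra into a
skew polynomial ring goes back to Jategaonkar~\cite{Jat69}. Lemma~\ref{bounded}
combines a Newton polygon argument with pumping for rational series in the style
of Jacob~\cite{Jacob80}. The dimension count in Lemma~\ref{folner} is of the
kind familiar from F{\o}lner sets.

The paper is organized as follows. Section~\ref{defs} defines the reduction and
the series of nonexpansive grammars. Section~\ref{linear} proves the lemmas that
remove a level of recursion, and Section~\ref{nontorsion} those that find two
pumpable words in a series. The theorems are proved in Section~\ref{results}.
Section~\ref{concl} lists open problems.

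\section{Nonexpansive Grammars and Their Series}
\label{defs}

All grammars are context-free and have no useless symbols. A grammar is
\emph{nonexpansive} if no nonterminal $Z$ derives a sentential form containing
two occurrences of $Z$. We say that a language $L\subseteq\Sigma^*$
\emph{contains} $L_\#$ if there are words $v_1,v_2,v_3,v_4,s_0,s_1$ such that
for all $m,n\geq 0$,
\begin{equation}
\label{cond}
\big(v_1v_2^mv_3v_4^ns_0\notin L\ \mbox{ and }\ v_1v_2^mv_3v_4^ns_1\in L\big)
\quad\mbox{iff}\quad m=n\,.
\end{equation}
This gives a truth-table reduction in the sense of~\cite{JanSim21}. A Mealy
machine rejects inputs outside $0^+1^+$, translates $0^m1^n$ to
$v_1v_2^mv_3v_4^n$, and queries $L$ with the two suffixes $s_0$ and $s_1$.
In particular, a language containing $L_\#$ is not regular.

\paragraph{Series}
Throughout, $k$ is the algebraic closure of the two-element field. Thus $k$ is
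algebraically closed, and every finite subset of $k$ lies in a finite subfield.
Let $F=k\langle\Sigma\rangle$ be the algebra of noncommutative polynomials. We
write $F_+$ for the polynomials without constant term, $F_\ell$ for the
homogeneous ones of degree $\ell$, and $F_{\leq\ell}$, $F_{<\ell}$ with the
obvious meaning. A \emph{series} is a function $f:\Sigma^*\to k$, extended
linearly to $F$. Series are multiplied by the Cauchy product. A series is
\emph{rational} iff its Hankel matrix $(f(xy))_{x,y}$ has finite
rank~\cite{BR11}. A zero-one matrix of finite rank has finitely many distinct
rows, so a language is regular iff its characteristic series is rational.

The \emph{syntactic ideal} of $f$ is
\[
\fa(f)=\{\varphi\in F\mid f(x\varphi y)=0\mbox{ for all }x,y\in\Sigma^*\}\,,
\]
and $F/\fa(f)$ is its syntactic algebra. An algebra is \emph{algebraic} if each
of its elements is a root of a nonzero polynomial over $k$. We call $f$ a
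\emph{torsion} series if $F/\fa(f)$ is algebraic. For an ideal $\fa$ we put
$\fa_{\leq\ell}=\fa\cap F_{\leq\ell}$.

\paragraph{Linear systems}
Let $R\supseteq F$ be an algebra of series. A \emph{linear system over $R$}
consists of finitely many equations
\[
Y_i=c_i+\sum r\,Y_j\,s\,,
\]
where the sums are finite, $c_i,r,s\in R$, and $r(\eps)s(\eps)=0$ in each term.
It has a unique solution. Let $\mathrm{Lin}(R)$ be the algebra generated by $R$
and the components of all such solutions. We put
\[
R_0=F\,,\qquad R_{h+1}=\mathrm{Lin}(R_h)\,.
\]
The characteristic series of the language of an unambiguous nonexpansive grammar
belongs to some $R_h$. Indeed, remove the $\eps$-rules and unit rules, which
preserves both properties, and order the classes of mutually recursive
nonterminals. Each rule contains at most one nonterminal from the class of its
left-hand side, so each class is a linear system over the lower classes.
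Conversely, every series in $R_h$ is algebraic in the sense of~\cite{SS78}. It
is therefore given, apart from its constant term, by a grammar in Chomsky normal
form with weights in $k$.

By adding unknowns, finitely many linear systems over $F$ can be merged into one
\emph{normal system}
\begin{equation}
\label{normal}
Y=c+\sum_{a\in\Sigma}\big(a\cdot YA_a+YB_a\cdot a\big)\,,
\end{equation}
where $Y$ is a row of $n$ series, $c\in k^n$, and $A_a,B_a\in k^{n\times n}$.
The vector $Y(w)$ is a sum over the \emph{derivations} of $w$. A derivation
starts with the vector $c$ and the empty interval at some cut of $w$, its
\emph{center}. It extends the interval one letter at a time until the interval
is all of $w$. A \emph{left move} over a letter $a$ multiplies the vector by
$A_a$, and a \emph{right move} multiplies it by $B_a$. For $w=a_1\ldots a_m$ we
write $A_w=A_{a_m}\cdots A_{a_1}$ and $B_w=B_{a_1}\cdots B_{a_m}$, and we extend
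this notation linearly to $F$.

The system is \emph{balanced} if there is $C\geq 2$ such that $A_w=B_w=0$
whenever $|w|\geq C$. In that case a derivation with $C$ consecutive moves on
the same side has weight zero.

Let $R_1[Y]$ be the algebra generated by $F$ and the components of $Y$, and let
$R_{h+1}[Y]=\mathrm{Lin}(R_h[Y])$. Every series in $R_h$ with $h\geq 1$ lies in
$R_h[Y]$ for some normal system~$Y$.

\begin{example}
\label{ex}
The grammar $S\to TST\mid d$, $T\to aTb\mid c$ is unambiguous and nonexpansive.
The equation for $T$ is linear over $F$, and the equation for $S$ is linear over
$R_1$, so the characteristic series lies in $R_2$.

Unambiguity is essential for our results. Let $L$ consist of the binary words
$w=w_0w_1\ldots$ that are not prefixes of the Thue--Morse word
(cf.~\cite{Berstel86}). Thus $w\in L$ iff $w_0=1$, or for some $i$ we have
$w_{2i}\neq w_i$ or $w_{2i+1}=w_i$. An ambiguous linear grammar can guess the
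error. The language $L$ is not regular, because its complement is infinite and
cube-free. For the same reason (\ref{cond}) fails: it forces $v_2\neq\eps$, and
then $v_1v_2^3v_3v_4^3s_0\in L$.
\end{example}

We use two classical theorems.
\begin{description}
\item[Levitzki's theorem \cite{Kap72}.] If every member of a semigroup of linear
maps of a finite-dimensional space over a division ring is nilpotent, then all
sufficiently long products of its members vanish.
\item[Kaplansky's theorem \cite{Kap50}.] A finitely generated algebraic algebra
that satisfies a polynomial identity has finite dimension.
\end{description}

\section{Technical Properties of Linear Systems}
\label{linear}

Lemmas~\ref{transd} and~\ref{transfer} describe changes of alphabet.
Lemmas~\ref{folner} and~\ref{killer} show that a polynomial from a suitable
ideal can be modified, without changing its class in the syntactic algebra, so
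that it cancels the derivations crossing it. Lemma~\ref{layout} arranges such
polynomials so that all long derivations cancel.

A \emph{transducer} $\cT$ over an input alphabet $\Omega$ is a complete
deterministic finite automaton in which each transition has an \emph{output} in
$F_+$. For $\omega\in\Omega^*$, let $\cT(\omega)$ be the product of the outputs
along the run on~$\omega$. For $e\in\Sigma^*$ we define the series
$f_{\cT,e}(\omega)=f(\cT(\omega)e)$ over $\Omega$. A substitution
$\Phi:\Omega\to F_+$ is regarded as a transducer with one state.

\begin{lemma}
\label{transd}
Let $f\in R_h[Y]$ with $h\geq 1$. Then $f_{\cT,e}\in R_h[Y']$ for a normal
system $Y'$ over $\Omega$. Moreover:
\begin{enumerate}
\item[(a)] If $A_\pi=B_\pi=0$ for every output $\pi$, then $Y'$ is balanced.
\item[(b)] Suppose that for every $\Lambda$ there is $m_0$ such that
\begin{equation}
\label{vanish}
Y(w'\pi_1\cdots\pi_mw'')=0
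\end{equation}
whenever $\pi_1,\ldots,\pi_m$ are the outputs of $m\geq m_0$ consecutive
transitions and $w',w''$ are words of length at most $\Lambda$. Then
$f_{\cT,e}\in R_{h-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace each transition, reading $\omega\in\Omega$, by one path for each
monomial of its output. The path spells the monomial. Its first edge has weight
$\omega$ times the coefficient of the monomial, and its other edges have
weight~1. If $e\neq\eps$, add paths of weight~1 spelling $e$ from every state of
$\cT$ to a new vertex. Let
\[
X_a=X_a^0+\sum_{\omega\in\Omega}\omega X_a^\omega
\]
be the weight matrix of the edges labeled $a$. The edges of constant weight form
an acyclic graph, whose paths have length at most some $\Lambda_0$. Hence
$g\mapsto g(X)$ is a well-defined homomorphism from series over $\Sigma$ to
matrices of series over $\Omega$. The series $f_{\cT,e}$ is a sum of entries
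of~$f(X)$.

Under this homomorphism, a linear system becomes a system of linear equations
for the entries of the matrices $Y_i(X)$. Its constant part is a $k$-linear
operator $T_0$. This operator is nilpotent, because each of its terms multiplies
by some $X_a^0$ on at least one side. Applying $(1-T_0)^{-1}$ gives a linear
system in the sense of Section~\ref{defs}. From (\ref{normal}) we obtain in this
way a normal system $Y'$ whose components are the entries of $Y(X)$. Induction
on $i$ shows that the entries of $g(X)$ lie in $R_i[Y']$ for $g\in R_i[Y]$.

(a) For the system (\ref{normal}) we have $T_0=T_\ell+T_r$, where $T_\ell$ and
$T_r$ make a left and a right move along an edge of constant weight. Let
$T_\omega$ make a left move along an edge of $X^\omega$. The left moves of $Y'$
are the operators $(1-T_0)^{-1}T_\omega$. Expand a product of $\Lambda_0+2$ of
them. A nonzero term has at most $\Lambda_0$ factors $T_r$, so it has two
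consecutive factors $T_\omega,T_{\omega'}$ with only factors $T_\ell$ between
them. Group the terms by the first such place and by the factors outside it. In
each group, the sum over the number of factors $T_\ell$ at that place runs
through all monomials of an output $\pi$. It therefore contains the factor
$A_\pi=0$. The argument for right moves is symmetric.

(b) The transducer is deterministic. Hence, in each entry of $Y(X)$, the
coefficient of a word of length $m$ is a linear combination of vectors
$Y(w'\pi_1\cdots\pi_{m'}w'')$ with $m'\geq m-1$ and with $w',w''$ of bounded
length. By (\ref{vanish}) these entries are polynomials. So $R_1[Y']=R_0$, and
$R_h[Y']=R_{h-1}$.
\end{proof}

A substitution $\Phi$ is \emph{complete of degree} $\Pi$ if all $\Phi(\omega)$
have degree $\Pi$ and their homogeneous parts of degree $\Pi$ span $F_\Pi$.

\begin{lemma}
\label{transfer}
If $f$ is torsion, then so is $f_{\Phi,e}$ for every substitution $\Phi$ and
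word~$e$. If $\Phi$ is complete of degree $\Pi$ and $f_{\Phi,e}$ is rational for
all $|e|<\Pi$, then $f$ is rational.
\end{lemma}

\begin{proof}
The first claim follows from $\Phi^{-1}(\fa(f))\subseteq\fa(f_{\Phi,e})$.

For the second, let $H=\Phi(k\langle\Omega\rangle)$. Induction on the degree
shows that $F$ is spanned by the products $be$ with $b\in H$ and $|e|<\Pi$. By
assumption, the functions $b\mapsto f(bb'e')$ on $H$, for $b'\in H$ and
$|e'|<\Pi$, span a space $E$ of finite dimension. A column $x\mapsto f(xy)$ of
the Hankel matrix is determined by the finitely many functions
$b\mapsto f(bey)$ with $|e|<\Pi$. Each of them lies in $E$, since $ey$ is a
combination of products $b'e'$. So the Hankel rank is finite.
\end{proof}

We record a simple fact about an ideal $J\subseteq F_+$ of finite codimension.
For some $m\geq 1$ we have $F=F_{<m}+J$, so there are polynomials
\begin{equation}
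\label{beta}
\beta_w\in J\cap(w+F_{<m})\qquad\mbox{for }w\in\Sigma^m\,.
\end{equation}
The substitution $w\mapsto\beta_w$ is complete. Also
$F=F_{<m}+\sum_w\beta_wF$, and iterating this identity shows that every power of
$J$ has finite codimension.

For the rest of this section, $\fa\subseteq F_+$ is an ideal such that $F/\fa$
is algebraic.

\begin{lemma}
\label{folner}
For all $N,\rho\geq 1$ there is an ideal $I\subseteq F_+$ of finite codimension
such that the following holds for each $\varphi\in I$ and all sufficiently
large~$\ell$. Let $\cV$ be a vector space over a field $K\supseteq k$, with a
$K$-linear right action of $F$, on which some $\alpha\in\fa_{\leq N}$ acts
injectively. Let $v\in\cV$ be such that the $K$-span of $vF_{\leq\ell}$ has
dimension at most $\rho\ell$. Then $v\psi=0$ for some
$\psi\in\varphi+K\otimes\fa_{\leq\ell}$.
\end{lemma}

\begin{proof}
Put $W=8\rho N$. Let $I$ consist of those $\varphi\in F_+$ that vanish in every
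representation of $F/\fa$ of dimension at most $W$ over an extension field
of~$k$. Then $\fa\subseteq I$, and $F/I$ satisfies a polynomial identity. By
Kaplansky's theorem, $I$ has finite codimension.

Fix $\varphi\in I$, and suppose that the conclusion fails for some $K$, $\cV$,
$v$ and some large $\ell$. Then there is a linear functional $\lambda$ on $\cV$
such that $g(x)=\lambda(vx)$ vanishes on $\fa_{\leq\ell}$ and $g(\varphi)=1$.
Let $U_j$ be the $K$-span of $vF_{\leq j}$. There are at least $\ell/(8N)$
multiples of $N$ in $[\ell/4,\ell/2]$. One of them, $j$, satisfies
\[
\dim U_j-\dim U_{j-N}\leq W\,.
\]
Since $\alpha$ is injective, $U_{j-N}\alpha$ has codimension at most $W$ in
$U_j$. Moreover, $\lambda$ vanishes on $U_{j-N}\,\alpha\,F_{\leq\ell-j}$. Hence
the matrix $(g(xy))$ with $|x|,|y|\leq\ell/4$ has rank at most $W$.

If this happens for arbitrarily large $\ell$, take an ultraproduct of the fields
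$K$ and of the functions $g$. We obtain a series $g^*$ over an extension field
of $k$ that has Hankel rank at most $W$, vanishes on $\fa$, and satisfies
$g^*(\varphi)=1$. Its minimal linear representation has dimension at most $W$
and annihilates every ideal on which $g^*$ vanishes~\cite{BR11}. It therefore
annihilates $\fa$, and hence $\varphi$. This contradicts $g^*(\varphi)=1$.
\end{proof}

Now fix a balanced normal system (\ref{normal}) with constant $C$. For
$t=(t_1,\ldots,t_d)\in(k^\Sigma)^d$, put $[t_s]=\sum_at_{s,a}a$. The polynomial
\[
g_t=[t_d]\cdots[t_2][t_1]
\]
is called a \emph{gap} of length $d$. We describe the derivations whose left end
stays inside this gap. Let $\cV_t$ be the space of tuples $v=(v_0,\ldots,v_d)$
with $v_s\in k^n$. The index $s$ counts the letters of the gap that are already
covered. A left move is the operator $S$ given by $(vS)_0=0$ and
$(vS)_{s+1}=v_sA_{[t_{s+1}]}$. We let $F$ act on $\cV_t$ on the right by
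\begin{equation}
\label{action}
v\cdot a=vB_a\big(1+S+\cdots+S^{C-1}\big)\,.
\end{equation}
This is one right move over $a$, followed by any number of left moves.

\begin{lemma}
\label{killer}
For every $\rho\geq 1$ there is an ideal $J\subseteq F_+$ of finite codimension
with the following property. For each $\varphi\in J$, all sufficiently large
$\ell$, and each $d\leq\rho\ell$, there is a dense Zariski-open set of
$t\in(k^\Sigma)^d$ for which
\begin{equation}
\label{kill}
\mbox{for every }v\in\cV_t\mbox{ there is }\psi\in\varphi+\fa_{\leq\ell}
\mbox{ with }v\psi=0\,.
\end{equation}
\end{lemma}

\begin{proof}
We first treat generic $t$. Let $K_0$ be the field of rational functions over
$k$ in the variables $t_{s,a}$, $s\in\mathbb{Z}$, $a\in\Sigma$, and let $\tau$
be the automorphism $t_{s,a}\mapsto t_{s+1,a}$. Let $P=K_0[y;\tau]$ be the skew
polynomial ring with $yb=\tau(b)y$. Its division ring of fractions $D$ lies in
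$K_0((y;\tau))$, and $k$ is central in $D$.

Identify a tuple $v$ with $\sum_sv_sy^s\in P^n$, with no upper limit on $s$.
Then $S$ is right multiplication by the matrix $A_{[t_1]}y$. Thus
(\ref{action}) defines a $D$-linear right action of $F$ on the left $D$-space
$D^n$. Choose a maximal chain $0=V_0\subset\cdots\subset V_{n'}=D^n$ of
invariant $D$-subspaces.

\emph{Claim. If $V=V_i/V_{i-1}$ satisfies $VF_+\neq 0$, then some
$\alpha\in\fa$ acts injectively on~$V$.}

Since $V$ is simple, $VF_+$ spans $V$. By Levitzki's theorem, some word
$u\neq\eps$ is not nilpotent on $V$. The matrix of $u$ on $D^n$ has the
nilpotent constant term $B_u$. So for $b\in k\setminus\{0\}$ the matrix of $u-b$
is invertible over $K_0[[y;\tau]]$. It is then invertible over $D$, and acts
invertibly on $V$. Take a nonzero polynomial $q$ with $q(u)\in\fa$. On $V$, the
element $q(u)$ is a power of $u$ times an invertible map, so $V\fa\neq 0$. By
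simplicity, $x\fa$ spans $V$ for every nonzero $x\in V$.

Choose $\alpha\in\fa$ of maximal rank on $V$. Suppose that $x\alpha=0$ with
$x\neq 0$. Then $x\alpha'\notin V\alpha$ for some $\alpha'\in\fa$. Let
$x_1\alpha,\ldots,x_j\alpha$ be a basis of $V\alpha$. The vectors
\[
x_1(\alpha+b\alpha'),\ \ldots,\ x_j(\alpha+b\alpha'),\ x\alpha'
\]
are independent for $b=0$. They remain so for all but finitely many $b\in k$,
because a matrix over $D$ has only finitely many central eigenvalues. For
$b\neq 0$ they lie in the image of $\alpha+b\alpha'$, which contradicts the
maximality of the rank. The claim is proved.

Let $N\geq 1$ bound the degrees of the elements given by the claim. Take $I$
from Lemma~\ref{folner} for $N$ and $\rho'=2n^2(\rho+C+1)$, and put $J=I^n$. By
linearity it suffices to treat $\varphi=\varphi_1\cdots\varphi_n$ with
$\varphi_i\in I$. Let $K$ be the algebraic closure of $K_0$, and extend scalars
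from $K_0$ to $K$ in all the spaces above. This preserves injectivity.

Let $v$ have degree at most $d$ in $y$, and put $\ell'=\lfloor\ell/n\rfloor$.
The vectors in $vF_{\leq\ell}$ have degree at most $d+C\ell$. They span a
$K$-space of dimension at most $n(d+C\ell+1)\leq\rho'\ell'$. We successively
choose $\psi_i\in\varphi_i+K\otimes\fa_{\leq\ell'}$ so that
\[
v\psi_1\cdots\psi_i\in K\otimes V_{n'-i}\,,
\]
where $V_j=0$ for $j<0$. If $F_+$ annihilates the current factor of the chain,
we take $\psi_i=\varphi_i$. Otherwise we apply Lemma~\ref{folner} to that
factor. Then $\psi=\psi_1\cdots\psi_n$ lies in
$\varphi+K\otimes\fa_{\leq\ell}$, and $v\psi=0$. The equation remains true after
the components with $s>d$ are dropped.

Thus (\ref{kill}) holds over the algebraically closed field $K$ for a tuple $t$
that is algebraically independent over $k$. It is a first-order condition on $t$
with parameters in $k$, so it defines a constructible set. That set contains the
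generic point, and hence a dense open set.
\end{proof}

Lemma~\ref{killer} cancels a derivation only if its left end is in a generic gap
while its right end crosses $\psi$. A derivation might escape by having its left
end inside another modified polynomial each time. We prevent this with a
periodic layout that differs from its mirror image.

\begin{lemma}
\label{layout}
For every balanced normal system $Y$ there are a complete substitution
$\Phi:\Omega\to F_+$ and a transducer $\cT$ over $\Omega$ such that
\begin{enumerate}
\item[(i)] the output of every transition reading $\omega$ is congruent to
$\Phi(\omega)$ modulo~$\fa$;
\item[(ii)] $\cT$ satisfies the hypothesis of Lemma~\ref{transd}(b).
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The substitution.}
Put $Q=4C^2$ and $r=21C$. Let $J$ be given by Lemma~\ref{killer} for
$\rho=Q^3r$. Choose polynomials $\beta_w\in J^r$, $w\in\Sigma^{m_1}$, as in
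(\ref{beta}), and write each of them as a sum of products of $r$ elements
of~$J$. Let $\ell\geq m_1$ be a multiple of $r$, so large that
Lemma~\ref{killer} applies to all these elements of $J$ with the degree bound
$\ell/r$. Put
\[
d_1=Q\ell\,,\qquad d_2=Q^2\ell\,,\qquad d_3=Q^3\ell\,.
\]
For $i=1,2,3$, choose a finite set $G_i$ of gaps of length $d_i$ that spans
$F_{d_i}$ and whose parameters $t$ lie in all the open sets provided by
Lemma~\ref{killer}. This is possible because a linear functional that vanishes
on $g_t$ for a dense set of $t$ vanishes on $F_{d_i}$.

Let $\Omega$ consist of the tuples $\omega=(g_1,w_1,g_2,w_2,g_3,w_3)$ with
$g_i\in G_i$ and $w_i\in\Sigma^{m_1}$, and put
\[
\Phi(\omega)=g_1\,\beta_{w_1}\,g_2\,\beta_{w_2}\,g_3\,\beta_{w_3}\,.
\]
This substitution is complete.

\emph{The transducer.}
On reading $\omega$, the transducer outputs $g_1\psi_1g_2\psi_2g_3\psi_3$, where
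$\psi_i\in\beta_{w_i}+\fa_{\leq\ell}$. This gives~(i). We call the factors
$\psi_i$ \emph{slots}. They have no constant term and have degree at
most~$\ell$.

The slots are chosen from left to right. Consider a new slot and one of the $r$
gaps preceding it, say $g_t$ of length $d$. Let $p$ be the product of the
factors strictly between this gap and the new slot. Define $v\in\cV_t$ by
\begin{equation}
\label{inner}
v_s=\begin{cases}
Y([t_s]\cdots[t_1]\,p)&\mbox{if }s\leq d-C\ell\,,\\
0&\mbox{otherwise.}
\end{cases}
\end{equation}
This gives $r$ vectors $v^{(1)},\ldots,v^{(r)}$, each in its own space. The new
slot $\psi$ is required to satisfy
\begin{equation}
\label{slot}
v^{(j)}\psi=0\qquad\mbox{for }j=1,\ldots,r\,.
\end{equation}
Such a slot exists. In each product $\varphi_1\cdots\varphi_r$ occurring in
$\beta_w$, successively replace $\varphi_j$ by some
$\chi_j\in\varphi_j+\fa_{\leq\ell/r}$ that annihilates
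$v^{(j)}\chi_1\cdots\chi_{j-1}$. Then add the resulting products.

Let $k_0$ be a finite subfield of $k$ over which the system $Y$, the gaps, the
polynomials $\beta_w$ and a basis of $\fa_{\leq\ell}$ are defined. If the
previous slots are defined over $k_0$, then (\ref{slot}) is a solvable system of
linear equations over $k_0$. So the new slot can be chosen over $k_0$ too. There
are thus only finitely many possible slots. The transducer stores the last $r$
gaps and slots in its state, starting from an arbitrary fixed list, and uses a
fixed solution of (\ref{slot}) in each case.

\emph{Every long derivation has a clean entry.}
Consider $w'\pi_1\cdots\pi_mw''$ as in (\ref{vanish}). Expand it into monomials,
and consider a derivation of nonzero weight of one of them. It never makes $C$
consecutive moves on one side. Each $\pi_i$ contributes between $d_3$ and $2d_3$
letters. So if $m$ is large in terms of $\Lambda$, the center has at least
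$r+10$ of the factors $\pi_i$ on each side.

The \emph{entry} into a slot is the moment just before the first right move over
a letter of that slot. A position is \emph{safe} if it lies in a gap and has at
least $C\ell$ letters of that gap to its left. An entry is \emph{clean} if the
following hold:
\begin{itemize}
\item the slot, the $r$ gaps preceding it and the gap following it lie in
$\pi_1\cdots\pi_m$;
\item the left end of the current interval is safe and lies in one of those $r$
gaps.
\end{itemize}

Take the first three consecutive slots to the right of the center that are
separated by gaps of lengths $d_1$ and $d_2$, in this order. They are entered
after at most $3d_3$ right moves. At these entries the interval has at most
$6Cd_3$ letters, so it meets at most $r$ gaps. It therefore suffices to show
that the left end is safe at one of the three entries.

Suppose it is not. Let $x_1<x_2<\cdots$ be the left boundaries of the slots in
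our monomial. An unsafe position lies between $x_j$ and $x_j+(C+1)\ell$ for some
$j$. Let $j_1,j_2,j_3$ be these indices at the three entries. For $i=1,2$, the
number of right moves between the $i$th entry and the next one is in
$[d_i,d_i+\ell]$. The number of left moves is then in
$[d_i/C-1,\ C(d_i+\ell)]$. By the choice of $Q$,
\[
0<x_{j_1}-x_{j_2}<d_2\qquad\mbox{and}\qquad 0<x_{j_2}-x_{j_3}<d_3\,.
\]
The first inequalities show that slots $j_2$ and $j_1$ are separated by a single
gap, of length $d_1$. The gap just to the left of slot $j_2$ then has length
$d_3$. This contradicts the second inequalities.

\emph{Cancellation.}
Group the derivations by the slot $\psi$ of their \emph{last} clean entry and by
the gap $g_t$ that contains the left end at that entry. Cut each derivation of a
group at this entry, and again just before the first right move beyond the slot.
This gives an inner, a middle and an outer part.

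The inner part is unrestricted apart from its left end being safe. Summing over
it, including the choice of monomials in the factors it covers, gives the vector
$v$ of (\ref{inner}). In the middle part the left end moves by at most $C\ell$
letters, so it stays in $g_t$. Summing over the middle part and over the
monomials of $\psi$ therefore gives $v\psi$, by (\ref{action}).

The possible outer parts and their weights depend only on the position $s$ that
the left end has reached in $g_t$. The condition that no later entry is clean
concerns the outer part alone. Hence the total weight of the group has the form
$\sum_s(v\psi)_sO_s$ for some matrices $O_s$. It is zero by (\ref{slot}), which
proves~(ii).
\end{proof}

\section{Technical Properties of Non-Torsion Series}
\label{nontorsion}

We now show that the failure of torsion is always visible on two pumped words.
Lemma~\ref{bounded} is a pumping lemma for series over a valued field.
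Lemma~\ref{twostars} applies it at the poles of generating functions.

Let $K=k((\pi))$ be the field of Laurent series, and let $\deg b$ be minus the
order of $b\in K$, with $\deg 0=-\infty$. A series with coefficients in $K$ is
\emph{bounded} on a set of words if the degrees of its coefficients on that set
are bounded above. Without a set being named, we mean all of $\Sigma^*$.

\begin{lemma}
\label{bounded}
Let $G=\lambda M^{-1}\gamma$, where $\lambda$, $M$ and $\gamma$ are a row, a
square matrix and a column of bounded series, and $M(\eps)$ is invertible
over~$K$. If $G$ is unbounded, then it is unbounded on $xu^*y$ for some words
$x,u,y$.
\end{lemma}

\begin{proof}
\emph{A recurrence in one variable.}
Let $k'$ be the field of rational functions over $k$ in variables $\xi_{a,i}$,
$a\in\Sigma$, $i\in\mathbb{Z}$, with the shift
$\tau:\xi_{a,i}\mapsto\xi_{a,i+1}$. For $w=a_1\ldots a_m$ put
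$\xi^w=\xi_{a_1,1}\cdots\xi_{a_m,m}$. The map $w\mapsto\xi^wz^{|w|}$ embeds the
series over $K$ in the skew power series ring $k'((\pi))[[z;\tau]]$, where
$\tau$ fixes~$\pi$. Write $G=\sum_iG_iz^i$, so that
\[
d_i:=\deg G_i=\max_{|w|=i}\deg G(w)\,.
\]

Bounded series are mapped into $R[1/\pi]$, where $R=k'[[z;\tau]][[\pi]]$ is a
Noetherian domain. The row $\lambda$ and the rows of $M$ are therefore left
linearly dependent over $R[1/\pi]$, say $q\lambda=pM$. We have $q\neq 0$,
because $M$ is invertible. Hence
\begin{equation}
\label{recur}
qG=b\,,
\end{equation}
where $q=\sum_jq_jz^j$ and $b=p\gamma$ have coefficients of bounded degree.

\emph{The rate of growth.}
We have $d_i=O(i)$ from above, so $\sigma=\max(0,\limsup d_i/i)$ is finite. For
$s>\sigma$, the Gauss degree $\|H\|_s=\sup_i(\deg H_i-si)$ satisfies
$\|G\|_s=\|b\|_s-\|q\|_s$. The right-hand side stays bounded above as $s$
decreases to $\sigma$. So the numbers $e_i=d_i-\sigma i$ are bounded above.
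Since $G$ is unbounded, $\sigma>0$.

Let $\kappa=\max_j(\deg q_j-\sigma j)$, and let $j^*$ be the largest index
attaining this maximum. There is $\eta\in(0,\sigma]$ such that
$\deg q_j-\sigma j\leq\kappa-\eta(j-j^*)$ for all $j>j^*$. The coefficient of
$z^{N+j^*}$ in (\ref{recur}) gives, for a constant $C_0$,
\begin{equation}
\label{maxpr}
e_N\leq\max\Big\{C_0-\sigma N,\ \max_{N<i\leq N+j^*}e_i,\
\max_{i<N}\big(e_i-\eta(N-i)\big)\Big\}\,.
\end{equation}

Put $\theta=\limsup e_i$. Suppose that $\theta=-\infty$. As $G$ is not a
polynomial, $\max_{i\geq N}e_i$ is finite and is attained at a last index $N'$.
In (\ref{maxpr}) for $N'$, all terms with $i\geq N$ are smaller than $e_{N'}$.
Therefore
\[
e_N\leq e_{N'}\leq\max\Big\{C_0-\sigma N,\
\max_{i<N}\big(e_i-\eta(N-i)\big)\Big\}\,.
\]
By induction, $e_N\leq C_1-\eta N$ for a constant $C_1$. This contradicts the
definition of $\sigma$, so $\theta$ is finite.

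If $\sigma$ were irrational, then $j^*$ would be the only index attaining
$\kappa$. A positive constant could then be subtracted from the middle term of
(\ref{maxpr}), and taking upper limits would give $\theta<\theta$. Hence
$\sigma$ is rational and the $e_i$ lie in a discrete set. So $e_i\leq\theta$ for
all large $i$, with equality infinitely often.

\emph{The leading terms.}
Let $\bar G(w)\in k$ be the coefficient of $\pi^{-\theta-\sigma|w|}$ in $G(w)$.
Let $\bar q_j\in k'$ be the coefficient of $\pi^{-\kappa-\sigma j}$ in $q_j$.
Coefficients at non-integer exponents are taken to be zero. The series $\bar G$
has infinite support. The $\bar q_j$ are not all zero, and only finitely many of
them are nonzero. The leading terms of (\ref{recur}) give
$\sum_j\bar q_j\tau^j(\bar G_{N-j})=0$ for all large $N$. After shifting indices
and clearing denominators, we obtain
\[
\sum_{j=0}^{j_1}p_j\,\tau^j(\bar G_{N-j})=0\qquad\mbox{for }N\geq N_0\,,
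\]
where the $p_j$ are polynomials in the $\xi_{a,i}$ and $p_0\neq 0$.

Choose $h\geq\max(j_1,N_0)$ at least as large as the index $i$ of every variable
in the $p_j$. For a word $w$, take $N=h+|w|$ and extract the coefficient of
$\tau^h(\xi^w)$:
\[
p_0\sum_{|v|=h}\bar G(vw)\,\xi^v
=-\sum_{j=1}^{j_1}p_j\sum_{|v|=h-j}\bar G(vw)\,\tau^j(\xi^v)\,.
\]
The polynomials $p_0\xi^v$ with $|v|=h$ are linearly independent over $k$. So
each quotient $w\mapsto\bar G(vw)$ with $|v|=h$ is a linear combination of
quotients by shorter words. Hence the quotients of $\bar G$ span a space $U$ of
finite dimension.

Words act on $U$ by taking quotients. As $\bar G$ has infinite support,
Levitzki's theorem gives a word $u\neq\eps$ that is not nilpotent on $U$.
Finitely many quotients span $U$, and finitely many words separate its elements.
So there are $x,y$ with $\bar G(xu^my)\neq 0$ for infinitely many $m$. For these
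$m$ we have $\deg G(xu^my)\geq\theta+\sigma|xu^my|$, which tends to infinity.
\end{proof}

\begin{lemma}
\label{twostars}
If $f\in R_h$ is not torsion, then there are words $z_0,u,z_1,v,z_2$ such that
the matrix $\big(f(z_0u^mz_1v^nz_2)\big)_{m,n\geq 0}$ has infinite rank.
\end{lemma}

\begin{proof}
Choose $\varphi\in F_+$ that is not algebraic modulo $\fa(f)$. Then the power
series
\[
E_{x,y}(\zeta)=\sum_{m\geq 1}f(x\varphi^my)\,\zeta^m\qquad(x,y\in\Sigma^*)
\]
span a space of infinite dimension. We claim that infinite dimension is already
attained on a family of pairs of the form
\begin{equation}
\label{family}
(x_1u^mx_2,\ y)_{m\geq 0}\qquad\mbox{or}\qquad(x,\ y_1u^my_2)_{m\geq 0}\,.
\end{equation}
This claim implies the lemma. In either case of (\ref{family}), a matrix with
rows indexed by the exponent of $u$ has infinite rank, so the word $u$ is not
algebraic modulo $\fa(f)$. Applying the claim again with $\varphi=u$ gives the
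required matrix.

To prove the claim, substitute $\varphi$ for a new letter $c$, leaving the
letters of $\Sigma$ unchanged. By Lemma~\ref{transd}, the resulting series has a
weighted grammar in Chomsky normal form. Let $f_Z$ be the series of a
nonterminal $Z$, and let $\mathrm{wt}$ denote the weights of rules. For
$x,y\in\Sigma^*$ put
\[
g_Z(x)=\sum_{m\geq 1}f_Z(xc^m)\zeta^m\,,\qquad
g'_Z(y)=\sum_{m\geq 1}f_Z(c^my)\zeta^m\,,\qquad
b_Z=g_Z(\eps)\,.
\]
The power series $b_Z$ are algebraic over $k(\zeta)$~\cite{SS78}. Together with
$\zeta$ they generate a function field $\mathbb{K}$ in one variable. Restricting
each $f_Z$ to $\Sigma^*$, we have
\[
g_Z=\mathrm{wt}(Z\to c)\,\zeta+\sum_{Z\to Z'Z''}\mathrm{wt}(Z\to Z'Z'')
\big(b_{Z''}\,g_{Z'}+f_{Z'}\,g_{Z''}\big)\,.
\]
Thus the column $g$ satisfies $Mg=\gamma$. Here $M(\eps)$ is invertible, because
the $b_Z$ have no constant term. Symmetrically, the row $g'$ satisfies
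$g'M'=\gamma'$.

Let $\diamond$ be another new letter. Define $G(y\diamond x)=E_{x,y}$, and let
$H_Z(y\diamond x)\in k$ be the total weight of the derivation trees of $xZy$
from the start symbol. Both series vanish on words that do not contain exactly
one~$\diamond$. Splitting a parse tree of $xc^my$ at the lowest node above all
the letters $c$ gives
\[
G=\sum_Z\mathrm{wt}(Z\to c)\,\zeta\,H_Z
+\sum_{Z\to Z'Z''}\mathrm{wt}(Z\to Z'Z'')\;g'_{Z''}\,H_Z\,g_{Z'}\,.
\]
By the usual block constructions for sums and products, $G$ can be written as
$\lambda_0M_0^{-1}\gamma_0$. The matrix $M_0(\eps)$ is invertible, and all
coefficients of $\lambda_0,M_0,\gamma_0$ lie in one finite-dimensional
$k$-subspace of $\mathbb{K}$.

The coefficients of $G$ lie in the ring generated by that subspace and by
$1/\det M_0(\eps)$. So they have poles at only finitely many places of
$\mathbb{K}$. If all their pole orders were bounded, they would lie in a
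Riemann--Roch space, which has finite dimension. Hence $G$ is unbounded at some
place, where the completion of $\mathbb{K}$ is $k((\pi))$.

Lemma~\ref{bounded} gives a set $x_0u^*y_0$ on which $G$ is unbounded. The
coefficients of $G$ on this set span a space of infinite dimension. The letter
$\diamond$ occurs once in each word of the support, so it lies in $x_0$ or in
$y_0$. These are the two cases of (\ref{family}).
\end{proof}

\section{Reduction of $L_\#$ to Non-Regular Languages}
\label{results}

We first combine the lemmas of Section~\ref{linear} into a solution of the
Kurosh problem for the series of nonexpansive grammars.

\begin{theorem}
\label{kurosh}
Let $k$ be the algebraic closure of the two-element field. For every $h\geq 0$,
every torsion series in $R_h$ is rational.
\end{theorem}

\begin{proof}
We use induction on $h$, over all alphabets. The series in $R_0$ are
polynomials. Let $f\in R_h[Y]$ be torsion, where $h\geq 1$.

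We first reduce to the case that $Y$ is balanced. The ideal
$\{\varphi\in F_+\mid A_\varphi=B_\varphi=0\}$ has finite codimension. By
(\ref{beta}), there is a complete substitution $\Phi$ with values in it. By
Lemma~\ref{transd}(a), each $f_{\Phi,e}$ lies in $R_h[Y']$ for a balanced
system~$Y'$. By Lemma~\ref{transfer}, these series are torsion, and it suffices
to prove that they are rational.

So assume that $Y$ is balanced. Put $\fa=\fa(f)\cap F_+$. The algebra $F/\fa$
embeds in $F/\fa(f)\times k$, so it is algebraic. Take $\Phi$ and $\cT$ from
Lemma~\ref{layout}. Since $\fa\subseteq\fa(f)$, part~(i) of that lemma gives
\[
f_{\Phi,e}=f_{\cT,e}\qquad\mbox{for every word }e\,.
\]
The left-hand side is torsion by Lemma~\ref{transfer}. The right-hand side lies
in $R_{h-1}$ by Lemma~\ref{transd}(b). By the induction hypothesis, every
$f_{\Phi,e}$ is rational. Since $\Phi$ is complete, $f$ is rational by
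Lemma~\ref{transfer}.
\end{proof}

The main result follows from Theorem~\ref{kurosh} and Lemma~\ref{twostars}. The
last step isolates one boundary line of a semilinear set.

\begin{theorem}
\label{main}
Let $L$ be generated by an unambiguous nonexpansive context-free grammar. Then
$L$ is non-regular if and only if it contains $L_\#$ in the sense
of~(\ref{cond}). In particular, $L_\#$ reduces to every non-regular language of
this kind by a Mealy machine with two oracle queries.
\end{theorem}

\begin{proof}
We have already noted that (\ref{cond}) excludes regularity. Conversely, let $L$
be non-regular. Its characteristic series $f$ lies in some $R_h$ and is not
rational. By Theorem~\ref{kurosh} it is not torsion. By Lemma~\ref{twostars},
some zero-one matrix
\[
\chi(m,n)=f(z_0u^mz_1v^nz_2)
\]
has infinitely many distinct rows.

As $L$ is context-free, the set where $\chi=1$ is semilinear. It is therefore a
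Boolean combination of linear inequalities and congruences~\cite{GS66}. We may
delete finitely many rows and columns. We may also restrict $m$ and $n$ to
suitable residue classes of any given modulus. Both operations keep infinitely
many distinct rows, and both are achieved by changing the five words.

In this way we first remove the congruences. Next we remove the inequalities
that have a constant truth value for all large $m$ and $n$. Finally we clear the
denominators of the slopes. After this, $\chi(m,n)$ is determined by the truth
values of finitely many distinct inequalities
\[
n\geq\sigma_im+c_i\,,
\]
with integers $\sigma_i>0$ and $c_i$.

For large $m$, the numbers $\sigma_im+c_i$ are positive, distinct and in a fixed
order. The value of $\chi$ between two consecutive ones does not depend on $m$.
Since there are infinitely many distinct rows, $\chi$ changes its value at one
of these lines, say at $n=\sigma_1m+c_1$. The direction of the change is the
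same for all large $m$.

Fix such a large $m_0$, and an integer $P$ greater than all the numbers
$\sigma_im_0+c_i$. For $a,b\geq 0$, consider
\[
m=m_0+Pa\,,\qquad n=\sigma_1m_0+c_1+\sigma_1Pb\,.
\]
Comparing residues modulo $P$ shows that $(m,n)$ lies on no line with $i\neq 1$.
It lies on the first line iff $a=b$. Hence $\chi(m,n-1)\neq\chi(m,n)$ iff $a=b$.
Condition (\ref{cond}) now holds for
\[
v_1=z_0u^{m_0},\qquad v_2=u^P,\qquad v_3=z_1v^{\sigma_1m_0+c_1-1},\qquad
v_4=v^{\sigma_1P},
\]
with $s_0,s_1$ equal to $z_2,vz_2$ in the order given by the direction of the
change.
\end{proof}

Since $L_\#$ itself has an unambiguous linear grammar, it is a simplest
non-regular language of the class. Condition (\ref{cond}) also supplies the
missing certificate of non-regularity.

\begin{theorem}
\label{decid}
There is an algorithm which, given a nonexpansive context-free grammar that is
promised to be unambiguous, decides whether its language is regular.
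\end{theorem}

\begin{proof}
We run two searches in parallel. The first enumerates finite automata and tests
each of them for equivalence with the grammar. This test is decidable for
unambiguous grammars~\cite[Section~IV.5]{SS78}.

The second enumerates the tuples $(v_1,v_2,v_3,v_4,s_0,s_1)$ and tests
condition~(\ref{cond}). The sets $\{(m,n)\mid v_1v_2^mv_3v_4^ns_i\in L\}$ are
effectively semilinear. So (\ref{cond}) is a sentence of Presburger arithmetic,
and its truth is decidable~\cite{GS66}.

By Theorem~\ref{main}, exactly one of the two searches succeeds.
\end{proof}

\section{Conclusion}
\label{concl}

We have shown that $L_\#$ is a simplest non-regular language among those
generated by unambiguous nonexpansive grammars, and that regularity is decidable
for these grammars. The method of~\cite{Sima22,JanSim21} therefore applies to
this class. If a computational model is closed under the reduction given by
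(\ref{cond}) and cannot accept $L_\#$, then it accepts no non-regular language
of the class. Theorem~\ref{main} also answers the Burnside question for the
class. If every element of the syntactic monoid of such a language has only
finitely many distinct powers, then (\ref{cond}) is impossible and the language
is regular.

We have not settled the problem for all unambiguous grammars. Apart from the
routine substitution of a letter, the proof of Lemma~\ref{twostars} uses only a
weighted grammar in Chomsky normal form. The open part is thus
Theorem~\ref{kurosh} for expansive grammars. Our induction removes the long
derivations whose side branches are bounded, and for an expansive grammar this
step need not bring the induction any closer to its end. A proof of
Theorem~\ref{kurosh} for all algebraic series would extend
Theorems~\ref{main} and~\ref{decid} to all unambiguous grammars.

The algorithm of Theorem~\ref{decid} comes with no complexity bound. It would be
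interesting to bound the length of the words in (\ref{cond}), and the size of
the minimal automaton in the regular case, in terms of the size of the grammar
and its depth of nesting.

\end{document}
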